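# A Primal–Dual Penalty Method with Local Solves: Convergence on Random $k$-SAT up to Density $(1-o(1))\,2^k\ln k/k$

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal–dual penalty method of Burachik, Kaya and Price keeps one weight per constraint and raises the weights of violated constraints by a subgradient step. Its convergence proof needs a global minimizer of every subproblem, whereas its implementation uses a local solver. We prove that local solves are enough on standard hard families of problems in $n$ binary variables. The rounding width is fixed, and the solver is arbitrary, subject to a sufficient decrease condition and approximate optimality under single flips. Fix a large $k$, and consider random $k$-SAT with up to $(2^k/k)(\ln k-5\ln\ln k)$ clauses per variable. From a starting point independent of the clauses, the method finds a feasible point with high probability after $O(n)$ weight updates. This density exceeds the one proved for Walksat by a factor of order $\ln k$, and equals to leading order the best one known for any polynomial-time algorithm. The result extends to not-all-equal constraints, where it improves the best algorithmic density known to us by a factor of order $\ln k$. For random parity constraints with $k\ge3$, the method succeeds from every starting point at every density below the clustering threshold. All these results cover the classical breakout heuristic.

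**Key words:** Nonconvex optimization; Primal–dual methods; Penalty function methods; Subgradient methods; Constraint weighting; Local search; Random $k$-SAT.

**Mathematical Subject Classification:** 90C26; 90C09; 68Q87

## 1 Introduction

Let $X:=\{0,1\}^n$ carry the Hamming distance $d$, and let $f,g_1,\dots,g_m$ be real functions on $X$. We study the problem

$$(P)\qquad\text{minimize } f(x)\ \text{ subject to }\ x\in X,\quad g_j(x)\le0,\ \ j=1,\dots,m.$$

Since $X$ is a compact metric space, $(P)$ lies within the scope of the primal–dual (P–D) penalty method of Burachik, Kaya and Price [7]. That method alternates between minimizing a rounded weighted-$\ell_1$ Lagrangian and raising the weights of the violated constraints. By [7, Theorem 4.1], its iterates accumulate at solutions of $(P)$ if every subproblem is solved globally. Such a subproblem is in general as hard as $(P)$. The experiments in [7] use a local solver instead, and still find better points than the same solver finds on its own. This raises a basic question: can the weight updates provably do the work of global minimization on a hard class of problems?

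The same question arises for a family of widely used heuristics. Raising the weights of violated constraints at a local minimum is the principle of the breakout method [16], of discrete Lagrangian search [17], and of integer programming heuristics such as Feasibility Jump [15] and the method of [19]. Few guarantees are known. Zhang and Wittenburg [20] showed that a distributed form of breakout is complete on acyclic constraint graphs, and that it may run forever on graphs with cycles.

The standard test of such methods is random $k$-SAT. For large $k$, a random formula is satisfiable up to a density $m/n$ of about $2^k\ln2$ [4], but efficient algorithms are known only at much lower densities. The local search algorithm Walksat is proved to succeed up to density $2^k/(25k)$ [9]. The best known density, $(1-o_k(1))2^k\ln k/k$, is attained by Coja-Oghlan's algorithm Fix [8], which has three purpose-built phases and ends with a matching computation. Just above this density the solution set shatters [1], and low-degree polynomial algorithms fail beyond about $4.911$ times this density [6].

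This paper makes three contributions. In each of them the local solver is arbitrary, subject to conditions (S1)–(S2) of Section 3.1. It may know the whole instance and choose its moves adversarially.

1. *The P–D penalty method with local solves reaches, to leading order, the best known density for random $k$-SAT.* Let $k$ be large and let $m/n\le(2^k/k)(\ln k-5\ln\ln k)$. With high probability, every run from a prescribed starting point ends at a feasible point after at most $2n\ln k/k$ weight updates. An objective is allowed if it is $\frac12$-Lipschitz and the starting point minimizes it over $X$. The output is then within $2n\ln k/k$ of the optimal value (Theorem 5.1).

2. *The same theorem covers other constraint types.* It applies whenever a constraint forbids a bounded number of patterns, no two of them adjacent. For not-all-equal $k$-SAT it gives density $(1-o_k(1))2^{k-1}\ln k/k$. The best published algorithmic bound that we know for this problem has order $2^k/k$; see [2, 11].

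3. *The method converges on every layered system, without being told the layers* (Theorem 3.1). Hence, for every $k\ge3$ and from every starting point, it solves random $k$-XORSAT below the clustering threshold in $n^{1+o(1)}$ updates (Corollary 3.1).

To our knowledge, these are the first convergence guarantees for constraint weighting on these random problems. They concern binary variables, and do not cover the smooth test problems of [7].

Two ideas in the main proof are borrowed. From [8] we take the observation that, below density $2^k\ln k/k$, a typical violated clause contains a variable that can be flipped without violating any other clause. The use of expansion to find variables private to one constraint is familiar from expander codes [18]. Unlike [8, 9], we do not track the distribution of a run. We bound, uniformly over all small subcubes near the starting point, the number of constraints that can be violated at a local minimizer. A short primal path then forces small weights, and small weights force a short primal path.

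Section 2 fixes the setting. Section 3 states the algorithm and treats layered systems. Section 4 establishes three properties of random systems, from which Section 5 derives the main theorem. Section 6 contains concluding remarks.

## 2 Basic Facts, Definitions and Assumptions

Write $M_P$ for the optimal value of $(P)$. The point obtained from $x$ by flipping variable $v$ is $x\oplus e_v$. A flip *repairs* a constraint if it turns it from violated to satisfied, and *breaks* it in the opposite case. We assume the following throughout.

**(A1)** Each violation $p_j(x):=\max\{g_j(x),0\}$ takes values in $\{0,1\}$.

**(A2)** $|f(x)-f(y)|\le\frac12d(x,y)$ for all $x,y\in X$.

Assumption (A2) only fixes the scale of $f$ relative to the initial weights, which will equal 1.

### 2.1 The Lagrangian for (P)

The Lagrangian of [7] is $f(x)+\sum_jv_j\gamma(g_j(x),w)$. Here $w$ is the rounding width, $\gamma(t,w)=0$ for $t\le0$, and $\gamma(t,w)=t-w/2$ for $t\ge w$. We keep $w\in[0,1]$ fixed. By (A1), $\gamma(g_j(x),w)=(1-w/2)p_j(x)$. With $z:=(1-w/2)v$, the Lagrangian becomes

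$$L(x,z):=f(x)+\sum_{j=1}^mz_jp_j(x),$$

and the subgradient step of [7] adds a positive multiple of $p(x)$ to $z$.

### 2.2 Random constraint systems

**Definition 2.1** *A nonempty set $F\subset\{0,1\}^k$ is* admissible *if no two of its elements are at Hamming distance one. An* $F$-constraint *$C$ consists of a tuple $I=I(C)$ of $k$ distinct variables and a vector $a\in\{0,1\}^k$. It is violated at $x$ if $x_I\oplus a\in F$. The system $\Phi(n,m,F)$ consists of $m$ independent, uniformly random $F$-constraints.*

Admissibility means that a violated constraint is repaired by flipping any one of its variables. There are three main examples.

- $F=\{(0,\dots,0)\}$ gives $k$-SAT. Here $g_j$ is affine: it equals one minus the number of true literals.
- $F=\{(0,\dots,0),(1,\dots,1)\}$ gives not-all-equal $k$-SAT.
- The set of vectors of odd weight gives $k$-XORSAT.

An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$ with $k$ fixed.

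A *Poisson system of mean $\bar m$* consists of a Poisson$(\bar m)$ number of independent uniform $F$-constraints. Equivalently, the multiplicities of the possible constraints are independent Poisson variables with equal means. We use three standard facts.

**(F1)** For a Poisson system and a function $\psi\ge0$ on constraints,
$$\ln\mathbb E\exp\Big(\sum_C\psi(C)\Big)=\bar m\,\mathbb E\big[e^{\psi(C_0)}-1\big],$$
where $C_0$ is a single uniform constraint.

**(F2)** (Mecke formula [14, Chapter 4].) Consider a property of a family of $j$ constraints and of the rest of a Poisson system. The expected number of $j$-element families with this property is $\bar m^j/j!$ times the probability that it holds for $j$ independent uniform constraints and an independent copy of the system.

**(F3)** (Finner's inequality [10].) Let events $A_v$ be determined by independent random variables, each of which influences at most $K$ of the events. Then $\mathbb P(\bigcap_vA_v)\le\prod_v\mathbb P(A_v)^{1/K}$.

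## 3 A Primal–Dual Algorithm with Local Solves

### 3.1 The algorithm

Fix $\tau\in(0,\frac12]$.

**Algorithm 1**

**Step 1** (*Initialization*) Take $x^0\in X$. Set $z^1:=(1,\dots,1)$ and $t:=1$.

**Step 2** (*Local solve*) Find any $x^t\in X$ such that
$$L(x^t,z^t)\le L(x^{t-1},z^t)-\tau\,d(x^t,x^{t-1}),\tag{S1}$$
$$L(x^t\oplus e_v,z^t)>L(x^t,z^t)-\tfrac12\quad\text{for every variable }v.\tag{S2}$$

**Step 3** (*Stopping test*) Let $V_t$ be the set of constraints violated at $x^t$. If $V_t=\emptyset$, stop.

**Step 4** (*Weight update*) Choose $s_t$ with $1/(2|V_t|)\le s_t\le1$. Set $z^{t+1}:=z^t+s_tp(x^t)$, increase $t$ by one and go to Step 2.

**Remark 3.1** Step 2 can always be carried out: starting at $x^{t-1}$, flip any variable that lowers $L$ by at least $\frac12$, until none is left. The normalized step used in the experiments of [7] is $s_t=(1-w/2)/\sqrt{|V_t|}$, which Step 4 allows. When $f=0$ and $s_t=1$, the weights are integers and (S2) says that no flip lowers $L$. With the flipping solver, this is the breakout method [16].

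Let $V_0$ be the set of constraints violated at $x^0$. The length of the primal path and the total weight added are

$$D_T:=\sum_{t=1}^Td(x^t,x^{t-1}),\qquad Z_T:=\sum_{t=1}^Ts_t|V_t|=\sum_j(z_j^{T+1}-1),\qquad Z_0:=0.$$

Step 4 gives $Z_T\ge T/2$. Thus any bound on $Z_T$ proves that the algorithm stops at a feasible point.

### 3.2 Two estimates

The first estimate bounds the primal path in terms of the weights.

**Lemma 3.1** *For every iterate $x^T$ with $T\ge1$,*
$$f(x^T)-f(x^0)+\tau D_T\le|V_0|+Z_{T-1}.$$

**Proof** We have $L(x^0,z^1)=f(x^0)+|V_0|$. By (A1), $L(x^t,z^{t+1})=L(x^t,z^t)+s_t|V_t|$. Summing (S1) over $t=1,\dots,T$ gives
$$L(x^T,z^T)+\tau D_T\le f(x^0)+|V_0|+Z_{T-1}.$$
Finally, $f(x^T)\le L(x^T,z^T)$. □

The second estimate takes the place of weak duality, which bounds the weight of a violated constraint when subproblems are solved globally.

**Lemma 3.2** *Let $t\ge1$ and $j\in V_t$. Suppose that a flip at $x^t$ repairs $j$, and let $B$ be the set of constraints that it breaks. Then*
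$$z_j^t<1+\sum_{i\in B}z_i^t.$$
*In particular, $B\neq\emptyset$.*

**Proof** By (A2), the flip changes $L(\cdot,z^t)$ by at most $\frac12+\sum_{i\in B}z_i^t-z_j^t$. By (S2), the change exceeds $-\frac12$. The last claim follows from $z_j^t\ge1$. □

### 3.3 Convergence for layered systems

**Definition 3.1** *A system is* layered with depth $h$ *if its constraints can be divided into layers $1,\dots,h$ with the following property. Whenever a constraint of layer $i$ is violated, some flip repairs it and breaks only constraints in layers below $i$.*

**Theorem 3.1** *Suppose that the system is layered with depth $h$, and that each variable affects at most $\Delta$ constraints. From any starting point, every run of Algorithm 1 stops at a feasible point after at most $4m\Delta^{h-1}$ weight updates.*

**Proof** We show by induction on $i$ that weights in layer $i$ never exceed $2\Delta^{i-1}$. Suppose that constraint $j$ of layer $i$ has its weight raised at iteration $t$. Apply Lemma 3.2 to the flip given by Definition 3.1. For $i=1$ we would have $B=\emptyset$, so weights in the first layer are never raised. For $i\ge2$, the set $B$ has at most $\Delta-1$ members, all in lower layers. Hence
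$$z_j^{t+1}<2+(\Delta-1)\,2\Delta^{i-2}\le2\Delta^{i-1}.$$
It follows that $T/2\le Z_T\le2m\Delta^{h-1}$. □

Weights that grow geometrically along layers also appear in [5], as a device for analysing a random walk. Here the algorithm generates suitable weights itself.

For $k\ge3$, put
$$\alpha_k:=\min_{x>0}\frac{x}{k(1-e^{-x})^{k-1}},$$
so that $\alpha_3\approx0.818$. This is the density at which the solution set of random $k$-XORSAT splits into well-separated clusters [3, 12].

**Corollary 3.1** *Fix $k\ge3$ and $\alpha<\alpha_k$, and consider random $k$-XORSAT with $m\le\alpha n$. W.h.p., every run of Algorithm 1, from every starting point, stops at a feasible point after at most $n^{1+o(1)}$ weight updates. Its primal path has length at most $n^{1+o(1)}$.*

**Proof** Delete constraints in rounds. In each round, delete every constraint having a variable that occurs in no other remaining constraint. By [13], at densities below $\alpha_k$ this process w.h.p. deletes all constraints in $O(\ln\ln n)$ rounds. Taking the rounds as layers gives a layered system. W.h.p. no variable occurs in more than $\ln n$ constraints, so $\Delta^{h-1}=n^{o(1)}$. Apply Theorem 3.1, and then Lemma 3.1 with $f(x^0)-f(x^T)\le n/2$ and the bound on $Z_T$ obtained above. □

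## 4 Properties of Random Systems

We now turn to densities of order $2^k\ln k/k$, where a typical variable occurs in about $2^k\ln k$ constraints. Fix $K\ge1$ and $\tau$, and let $F$ be admissible with $|F|=K$. In this section and the next, $k$ is sufficiently large in terms of $K$ and $\tau$, and $n$ is sufficiently large in terms of $k$. Put

$$\lambda:=\ln k,\qquad\rho:=\lambda-5\ln\lambda+1,\qquad r:=\Big\lceil\frac{n}{k\lambda^{5/2}}\Big\rceil .$$

Then $\rho+2\le\lambda$. Let $\Psi$ be a Poisson system of mean $\bar m:=2^k\rho n/(Kk)$, and fix $x^0\in X$.

**Definition 4.1** *A* cell *is a pair $(y,S)$, where $y\in X$ and $S$ is a set of variables, such that*
$$d(y,x^0)\le\frac{2\lambda n}{\tau k},\qquad|S|\le\frac n{k\lambda}.$$
*Its* points *are the elements of $X$ that agree with $y$ outside $S$. With respect to a given cell:*

- *a constraint is* exposed *if it is violated at some point of the cell;*
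- *a constraint $C$* guards *a variable $v\in I(C)$ if $C$ is violated at $x\oplus e_v$ for some point $x$ of the cell;*
- *$b(v)$ is the number of constraints of $\Psi$ that guard $v$;*
- *a constraint $C$ of $\Psi$ is* trapped *if it is exposed and $b(v)\ge1$ for all $v\in I(C)$.*

**Lemma 4.1** *There are at most $\exp(4\lambda^{9/2}r/\tau)$ cells. For each fixed cell $(y,S)$, the following hold.*

*(a) A constraint guards at most $K$ variables outside $S$.*

*(b) For $v\notin S$, the variable $b(v)$ is Poisson with mean at most $\rho+2$.*

*(c) The expected number of exposed constraints is at most $\lambda n/k$.*

*(d) $\ln\mathbb E\exp\big(\sum_{v\in S}b(v)\big)\le2\lambda n/k$.*

**Proof** Put $\beta:=2\lambda/(\tau k)$. Each of $y$ and $S$ is specified by a set of at most $\beta n$ variables. There are at most $(e/\beta)^{\beta n}\le e^{\lambda\beta n}$ such sets. The count of cells follows from $n/k\le\lambda^{5/2}r$.

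Suppose that $(I,a)$ guards $v\notin S$. Then there is $\phi\in F$ such that $v$ is the only position outside $S$ where $y_I\oplus a$ and $\phi$ differ. Each $\phi$ determines at most one such $v$, which proves (a).

For a uniform tuple $I$, put $J:=|I\cap S|$. A given set of $i$ variables of $S$ lies in $I$ with probability at most $(k/n)^i$. This remains true conditionally on $v\in I$, for any $v\notin S$. In both cases, for $c\ge1$,
$$\mathbb E\,c^J=\sum_{i\ge0}(c-1)^i\,\mathbb E\binom Ji\le\exp\Big(\frac{(c-1)k|S|}n\Big)\le e^{(c-1)/\lambda}.\tag{1}$$

The points of the cell have $2^J$ restrictions to $I$. So, given $I$, the constraint is exposed with probability at most $K2^{J-k}$. The same bound holds for the probability that it guards a given $v\in I$.

The expected number of constraints containing $v$ is $k\bar m/n=2^k\rho/K$. By (1) with $c=2$, for $v\notin S$ we get $\mathbb E\,b(v)\le\rho e^{1/\lambda}\le\rho+2$. Likewise, the expected number of exposed constraints is at most $(\rho n/k)e^{1/\lambda}\le\lambda n/k$. This proves (b) and (c).

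A constraint contributes $J$ to $\sum_{v\in S}b(v)$ if it is exposed, and nothing otherwise. By (F1) and (1), the left side of (d) is at most
$$\bar mK2^{-k}\,\mathbb E(2e)^J\le(\rho n/k)\,e^{(2e-1)/\lambda}\le2\lambda n/k.\qquad\square$$

The first of the three properties is a standard expansion bound.

**Lemma 4.2** *W.h.p., every family of $j\le n/(k\lambda^{1/3})$ constraints of $\Psi$ involves at least $7kj/8$ variables.*

**Proof** Put $\theta:=kj/n\le\lambda^{-1/3}$. Reveal the $kj$ variables of $j$ independent uniform constraints one at a time. Each repeats an earlier one with conditional probability at most $kj/(n-k)\le2\theta$. A family violating the claim has more than $kj/8$ repeats. Since $\bar m/j\le2^k\lambda/\theta$, (F2) bounds the expected number of such families by
$$\Big(\frac{e\bar m}j\Big)^j2^{kj}(2\theta)^{kj/8}\le\Big[4e\lambda\,4^k(2\theta)^{k/8-2}\,\theta\Big]^j\le\theta^j.$$
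The last inequality holds for large $k$ because $\lambda^{-1/3}\to0$. Finally, $\theta^j\le(kj/n)2^{1-j}$, and the sum of these bounds over $j$ is $O(k/n)$. □

The second property is the one that determines the density.

**Lemma 4.3** *W.h.p., every cell has fewer than $r$ trapped constraints.*

**Proof** Fix a cell. For a family of $r$ constraints, let $W$ be the set of their variables that lie outside $S$ and are guarded by no member of the family. Call the family *bad* if

- all its members are exposed,
- $|W|\ge kr/2$, and
- every variable of $W$ is guarded by a constraint outside the family.

Suppose that the conclusion of Lemma 4.2 holds. Since $|S|\le\lambda^{3/2}r$, Lemma 4.1(a) shows that every family of $r$ constraints has
$$|W|\ge\big(\tfrac78k-\lambda^{3/2}-K\big)r\ge kr/2.$$
Hence any $r$ trapped constraints form a bad family. It is therefore enough to show that w.h.p. no cell has a bad family.

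By Lemma 4.1(b), for $v\notin S$,
$$\mathbb P\big(b(v)\ge1\big)\le1-e^{-\rho-2}=1-\frac{\lambda^5}{e^3k}.$$
By Lemma 4.1(a), the multiplicity of any one constraint influences at most $K$ of these events. So, by (F3), a fixed set of at least $kr/2$ variables outside $S$ is entirely guarded with probability at most
$$\Big(1-\frac{\lambda^5}{e^3k}\Big)^{kr/(2K)}\le\exp\Big(-\frac{\lambda^5r}{2e^3K}\Big).$$

By (F2) and Lemma 4.1(c), the expected number of bad families is at most this bound multiplied by $(\lambda n/k)^r/r!\le(e\lambda^{7/2})^r$. Summing over all cells gives at most
$$\exp\Big(r\Big[\frac{4\lambda^{9/2}}\tau+1+\frac72\ln\lambda-\frac{\lambda^5}{2e^3K}\Big]\Big)\le e^{-r},$$
which tends to zero. □

The third property says that no small set of variables is heavily guarded.

**Lemma 4.4** *W.h.p., for every cell and every set $U$ of at most $kr$ variables,*
$$\sum_{v\in U}b(v)\le4\lambda kr.$$

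**Proof** Fix the cell and $U$. Put $Y_1:=\sum_{v\in U\setminus S}b(v)$ and $Y_2:=\sum_{v\in S}b(v)$.

Each constraint contributes at most $K$ to $Y_1$, and $\mathbb EY_1\le\lambda kr$. Since $e^x-1\le2x$ on $[0,1]$, (F1) gives $\ln\mathbb Ee^{Y_1/K}\le2\lambda kr/K$. By Markov's inequality,
$$\mathbb P(Y_1\ge3\lambda kr)\le e^{-\lambda kr/K}.$$
By Lemma 4.1(d),
$$\mathbb P(Y_2\ge\lambda kr)\le e^{2\lambda n/k-\lambda kr}\le e^{-\lambda kr/2}.$$

There are at most $e^{kr}$ cells, and at most $(en/(kr))^{kr}\le(e\lambda^{5/2})^{kr}$ sets $U$. The total failure probability is therefore at most
$$2\exp\Big(kr\Big[2+\frac52\ln\lambda-\frac\lambda{2K}\Big]\Big),$$
which tends to zero. □

## 5 Convergence Analysis for Random Systems

### 5.1 The main theorem

**Theorem 5.1** *For every integer $K\ge1$ and every $\tau\in(0,\frac12]$ there is $k_0$ with the following property. Let $k\ge k_0$, and let $F\subset\{0,1\}^k$ be admissible with $|F|=K$. Let $x^0\in X$ be chosen independently of the constraints, and let*
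$$m\le\frac{2^k}{Kk}\,(\ln k-5\ln\ln k)\,n.$$
*Then w.h.p. the following statements hold simultaneously for every subsystem of $\Phi(n,m,F)$, every objective that satisfies (A2) and attains its minimum over $X$ at $x^0$, and every run of Algorithm 1 from $x^0$.*

*(I) The run stops at a feasible point $x^T$ after at most $2n\ln k/k$ weight updates.*

*(II) $f(x^T)\le M_P+2n\ln k/k$.*

*(III) The total weight added is at most $n\ln k/k$, and the primal path has length at most $2n\ln k/(\tau k)$.*

**Proof** W.h.p. $\Psi$ has at least $m$ constraints, so we may regard $\Phi(n,m,F)$ as a subsystem of $\Psi$. The number of constraints of $\Psi$ violated at $x^0$ is Poisson with mean $\rho n/k$, so w.h.p. it is at most $\lambda n/k$. Assume these two events and the conclusions of Lemmas 4.2–4.4. The rest of the proof is deterministic.

Fix a subsystem, an objective and a run. We claim that
$$Z_T\le\lambda n/k\tag{2}$$
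whenever the run performs at least $T$ updates. This is clear for $T=0$. Assume it for $T-1$, and suppose that the $T$th update is performed.

*The path so far is covered by few cells.* Since $x^0$ minimizes $f$, Lemma 3.1 gives $D_T\le2\lambda n/(\tau k)$. Divide $1,\dots,T$ into consecutive blocks. Extend each block for as long as the path between its first and last iterates has length at most $n/(k\lambda)$.

Every block but the last, together with the step that follows it, has length greater than $n/(k\lambda)$. Hence the number of blocks is
$$N\le1+2\lambda^2/\tau\le3\lambda^2/\tau.$$
For each block, let $y$ be its first iterate, and let $S$ be the set of variables on which its iterates do not all agree. Then $(y,S)$ is a cell, and all iterates of the block are points of this cell.

*Few weights have been raised.* Put $R:=V_1\cup\dots\cup V_T$ and $u_C:=z_C^{T+1}-1$. Then $u_C=0$ for $C\notin R$, and $Z_T=\sum_{C\in R}u_C$.

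For $C\in R$, let $t\le T$ be the last index with $C\in V_t$, and assign $C$ to the block containing $t$. Take any $v\in I(C)$. Flipping $v$ at $x^t$ repairs $C$, because $F$ is admissible. Each constraint broken by this flip differs from $C$, contains $v$, and guards $v$ with respect to the cell of the block. By Lemma 3.2 there is at least one such constraint.

Thus $C$ is trapped in that cell. By Lemma 4.3, fewer than $r$ constraints are assigned to each block, and so
$$|R|\le Nr\le\frac{6n}{\tau k\lambda^{1/2}}\le\frac n{k\lambda^{1/3}}.\tag{3}$$

Moreover, $u_C=z_C^t+s_t-1\le z_C^t$, while $z_{C'}^t\le1+u_{C'}$ for every constraint $C'$. Lemma 3.2 therefore gives
$$u_C\le1+b(v)+\sum_{\substack{C'\in R\setminus\{C\}\\ v\in I(C')}}u_{C'}\qquad\text{for every }v\in I(C),\tag{4}$$
where $b$ refers to the cell of the block to which $C$ is assigned.

*The raised weights are small on average.* By (3), Lemma 4.2 applies to every subfamily of $R$. Suppose that a subfamily has $j$ members, and that $n_1$ variables occur in it exactly once. Then
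$$kj\ge n_1+2\big(\tfrac78kj-n_1\big),$$
so $n_1\ge3kj/4$. Hence some member has at least $3k/4$ variables that occur in no other member.

Remove such a member from $R$ and repeat. This yields pairwise disjoint sets $P_C\subset I(C)$, for $C\in R$, with $|P_C|\ge3k/4$.

Sum (4) over all $C\in R$ and $v\in P_C$. The left side is at least $(3k/4)Z_T$. The three terms on the right are bounded as follows.

- The constant terms sum to at most $k|R|\le Nkr$.
- Within one block, the sets $P_C$ are disjoint and contain at most $kr$ variables in total. By Lemma 4.4, the terms $b(v)$ over all blocks sum to at most $4\lambda Nkr$.
- A given $u_{C'}$ appears once for each $v\in I(C')$ that lies in some $P_C$ with $C\ne C'$. Such a variable lies outside $P_{C'}$, so there are at most $k/4$ of them.

Consequently,
$$\frac{3k}4Z_T\le(1+4\lambda)Nkr+\frac k4Z_T.$$
Together with (3), this gives
$$Z_T\le10\lambda Nr\le\frac{60\lambda^{1/2}n}{\tau k}\le\frac{\lambda n}k,$$
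which completes the induction.

Statement (I) follows from (2) and $Z_T\ge T/2$. At the final iterate, Lemma 3.1 and (2) give
$$f(x^T)-f(x^0)+\tau D_T\le2\lambda n/k.$$
Since $f(x^0)\le M_P\le f(x^T)$, statements (II) and (III) follow. □

### 5.2 Consequences

**Corollary 5.1** *Let $k$ be large and fixed. Start the breakout method at a point chosen independently of the constraints, and use any rule for selecting improving flips. W.h.p. it finds a satisfying assignment within $4n\ln k/k$ flips*

*(a) for random $k$-SAT with $m/n\le(2^k/k)(\ln k-5\ln\ln k)$;*

*(b) for random not-all-equal $k$-SAT with $m/n\le(2^{k-1}/k)(\ln k-5\ln\ln k)$.*

**Proof** Apply Theorem 5.1 with $f=0$, $s_t=1$, $\tau=\frac12$, and $K=1$ or $K=2$. Every flip lowers $L$ by at least $\frac12$. Hence Lemma 3.1 remains valid with the number of flips in place of $D_T$. □

**Remark 5.1** For fixed $k$, the gains of all possible flips can be maintained at a cost proportional to the number of constraints containing the flipped variable. This number is w.h.p. at most $\ln n$. With a selection rule that takes the first available improving flip, the running time in Corollary 5.1 is therefore $O(n\ln n)$.

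**Remark 5.2** The weight updates cannot be omitted. Let $f=0$, and consider a connected component consisting of a violated constraint $C$ and $k$ satisfied constraints. Suppose that each of the latter shares a different single variable with $C$, is otherwise disjoint from the rest, and is broken by flipping the shared variable. With unit weights, no flip in this component lowers $L$. At every fixed positive density, the usual second-moment count of tree components shows that w.h.p. there are $\Theta(n)$ such components at $x^0$. Single-flip descent with frozen unit weights thus leaves $\Theta(n)$ constraints violated.

## 6 Conclusion

We have shown that the subgradient updates of the P–D penalty method can replace global minimization on several standard families of nonconvex binary problems. For large $k$, the method solves random $k$-SAT up to the best known algorithmic density, to leading order, and random not-all-equal $k$-SAT up to half that density. It solves random $k$-XORSAT at every density below the clustering threshold. None of these results depends on how the local solver chooses its moves.

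Theorem 5.1 is asymptotic in $k$, and the value of $k_0$ given by the proof is very large. The theorem does not improve the leading constant of [8] for $k$-SAT, and its bound on the objective is additive. It remains open whether a particular local solver lets the method pass the density $2^k\ln k/k$, and whether a similar argument applies to continuous problems such as the kissing number instances of [7].
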